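\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\idx}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\bigl\langle #1,\,#2\bigr\rangle}
\newcommand{\Pmax}{P_{\mathrm{max}}}
\newcommand{\Pave}{P_{\mathrm{ave}}}
\newcommand{\CDI}{\mathbb{C}_{DI}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fd}{\mathbf{d}}
\newcommand{\fg}{\mathbf{g}}
\newcommand{\fs}{\mathbf{s}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\fY}{\mathbf{Y}}

\begin{document}
\title{Deterministic Identification over the Poisson Channel:\\
A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
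\maketitle

\begin{abstract}
A molecule counting receiver that has to recognize one particular event can be
modeled by deterministic identification (DI) over the memoryless discrete-time
Poisson channel (DTPC). Under finite, positive peak and average power
constraints, Salariseddigh, Pereg, Boche, Deppe, Jamali, and Schober placed the
DI capacity of this channel between $1/4$ and $3/2$, for codebooks of size
$2^{(n\log n)R}$. Colomer, Deppe, Boche, and Winter later showed that it equals
$1/2$. We give a short, self-contained proof of the exact value, and hence of
the original bounds. The codewords are written in base $q$ with digit vectors
from a greedy code, their norms are equalized by the pigeonhole principle, and
the decoder computes one correlation per digit. One digit gives the bound $1/4$,
and $m$ digits give $m/(2m+2)$ by the same argument. The only probabilistic
estimate in the error analysis is Chebyshev's inequality for a linear statistic.
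\end{abstract}

\section{Introduction}

In molecular communications (MC), a transmitter signals by releasing molecules,
and a receiver that counts them observes approximately Poisson distributed
numbers. Often the receiver does not need to recover the message. A device that
delivers a drug, for instance, only has to decide whether its own trigger was
sent. This task is identification in the sense of Ahlswede and Dueck
\cite{AD89}. It is called deterministic identification (DI) when the encoder
uses no randomness.

Salariseddigh \emph{et al.} \cite{Source} studied DI over the discrete-time
Poisson channel (DTPC) with peak and average power constraints; see also
\cite{Conf}. Their main theorem \cite[Th.~1]{Source} says that, when a code of
length $n$ and rate $R$ has $2^{(n\log n)R}$ messages, the capacity satisfies
\begin{equation}\label{eq:source}
  \tfrac14\le \CDI\le\tfrac32 .
\end{equation}
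The purpose of this paper is to prove this theorem, in its sharp form
$\CDI=1/2$, with as little machinery as possible.

\subsection{Related Work on Identification Capacity}

The lower bound in \cite{Source} comes from a sphere packing in a cube and a
quadratic decoder, whose analysis needs fourth moments. The upper bound comes
from a truncated likelihood ratio estimate and a second packing argument.
Colomer, Deppe, Boche, and Winter \cite[Th.~V.6]{Dim} lowered the upper bound to
$1/2$ by computing the Bhattacharyya coefficient (fidelity) of two Poisson
distributions. The same paper reaches the lower bound $1/4$ for the Bernoulli
channel by entropy typicality. For Gaussian fading channels, Vorobyev, Deppe,
and Boche \cite{Fading} replaced the sphere packing by concatenated
Reed--Solomon codes.

For the Gaussian channel, Boche, Deppe, Mahmoodi, and Omidi \cite{Galaxy}
attained $3/8$ with codes built from nested spheres and tested by projections.
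Colomer \emph{et al.} \cite{Gauss} attained $1/2$ by placing successive layers
of spherical codes in orthogonal subspaces. They also observed that one
spherical layer with one projection test gives $1/4$ \cite[Th.~7]{Gauss}.
Huffmann and Boche \cite{Lattice} obtained $1/2$ for Gaussian noise with memory
using lattices; we know only the conclusions of that paper and claim no priority
over its construction.

The work closest to ours is \cite{Bern}, which proves $\CDI=1/2$ for the
Bernoulli and Poisson channels. It starts from the layered code of \cite{Gauss},
which need not obey a peak constraint, and fits most of it into the input cube
by a random rotation. The Poisson case is obtained by reduction to the Bernoulli
channel, and a direct construction is given as well.

\subsection{Contributions}

Our contribution is a simpler achievability proof. It rests on three
observations.
\begin{itemize}
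\item Codewords need not be constructed on a sphere. On a grid, the squared norm
takes only polynomially many values, so equal norms can be obtained afterwards
by the pigeonhole principle, at no cost in rate. The code therefore never leaves
the input cube.
\item For vectors of equal norm,
$\langle\fx-\fx',\fx\rangle=\frac12\|\fx-\fx'\|^2$. A linear statistic thus
detects distance, and only the mean and variance of the channel output matter.
\item Base-$q$ digits provide the layers, with the same digit code in each. We
correlate the output with the \emph{whole tail} of the expansion, rather than
with a single layer. The identity above then accounts for all later layers at
once, so they need not be orthogonal.
\end{itemize}
The first two observations suffice for the lower bound in \eqref{eq:source}, and
the third raises it to $1/2$. Table~\ref{tab} compares the ingredients of the
proofs.

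The value $1/2$ is due to \cite{Dim,Bern}, and the idea of one linear test per
layer is due to \cite{Galaxy,Gauss}. The greedy code is Gilbert's
\cite{Gilbert}. Sorting integer vectors by squared norm is Behrend's device from
his construction of progression-free sets \cite{Behrend}. Our converse is that
of \cite{Dim}, with the packing step replaced by letterwise rounding, in the
spirit of the covering argument in \cite{Rel}. Everything we use is proved
below.

\begin{table}[t]
\centering
\caption{Ingredients of the Proofs}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.1cm}p{4cm}p{5cm}p{3.8cm}}
\hline
 & \cite{Source} & \cite{Bern} (Bernoulli route) with \cite{Dim} & This paper\\
\hline
Result & $1/4\le\CDI\le3/2$ & $\CDI=1/2$ & $\CDI=1/2$\\
Codebook size & packing density, ball volume, Stirling's formula
 & spherical code bound in each layer & greedy choice, pigeonhole\\
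Peak constraint & automatic
 & random rotation, concentration on the sphere, expurgation & automatic\\
Later layers & none & orthogonal subspaces, projection estimate
 & triangle inequality\\
Noise & fourth moments & channel reduction, Hoeffding's inequality & variance\\
Converse & likelihood ratio, packing & Bhattacharyya coefficient, packing
 & Bhattacharyya coefficient, rounding\\
\hline
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec:model} defines the channel and its DI codes.
Section~\ref{sec:main} states the capacity theorem and proves both directions.
Section~\ref{sec:summary} closes with some remarks and questions.

\subsection{Notations}

We write $\idx{M}=\{1,\dots,M\}$ and $\mathbb{N}_0=\{0,1,2,\dots\}$. Logarithms
are binary. Bold letters are vectors of length $n$, and $\mathbf{1}_n$ has all
entries equal to one. The Euclidean inner product and norm are
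$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\fx\|_1=\sum_t|x_t|$.
Constants in $\mathcal{O}(\cdot)$ may depend on any fixed parameter, but not on
$n$.

\section{System Model and Preliminaries}\label{sec:model}

We adopt the model of \cite{Source}, and additionally allow the interference
level $\lambda$ to be zero.

\subsection{System Model}

Fix a gain $\rho>0$ and a mean number $\lambda\ge0$ of interfering molecules. If
the release rates are $\fu=(u_1,\dots,u_n)$, the receiver observes independent
Poisson counts $\fY=(Y_1,\dots,Y_n)$ with mean vector
$\fv=\rho\fu+\lambda\mathbf{1}_n$. That is,
\begin{equation}\label{eq:law}
  W^n(\fy|\fu)=\prod_{t=1}^n \frac{e^{-v_t}v_t^{y_t}}{y_t!},
  \qquad \fy\in\mathbb{N}_0^n,
\end{equation}
with $0^0=1$. The variance of $Y_t$ is also $v_t$. For fixed
$0<\Pmax,\Pave<\infty$, an input is admissible if
\begin{equation}\label{eq:power}
  0\le u_t\le\Pmax\ \text{ for all } t\in\idx{n}
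  \qquad\text{and}\qquad \frac1n\sum_{t=1}^n u_t\le\Pave .
\end{equation}

\subsection{DI Coding for the DTPC}

\begin{definition}[Poisson DI Code]
An $(L,n,\lambda_1,\lambda_2)$ DI code assigns to each message $i\in\idx{L}$ an
admissible input $\fu_i$ and a set $\D_i\subset\mathbb{N}_0^n$, such that the
type I and type II error probabilities satisfy
\begin{align*}
  P_{e,1}(i)&=1-W^n(\D_i|\fu_i)\le\lambda_1 &&\text{for all } i,\\
  P_{e,2}(i,j)&=W^n(\D_j|\fu_i)\le\lambda_2 &&\text{for all } i\ne j .
\end{align*}
The sets $\D_i$ may overlap. The DI capacity $\CDI$ is the supremum of those $R$
for which, given any $\lambda_1,\lambda_2>0$, such codes with
$L\ge2^{(n\log n)R}$ exist for all large $n$.
\end{definition}

Deleting messages preserves the error bounds, so asking for exactly
$\lfloor2^{(n\log n)R}\rfloor$ messages gives the same capacity. Throughout,
$\fv_i=\rho\fu_i+\lambda\mathbf{1}_n$ is the mean output for message $i$.

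\section{DI Capacity of the DTPC}\label{sec:main}

\subsection{Main Results}

\begin{theorem}\label{th:main}
Let $\rho>0$, $\lambda\ge0$, and $0<\Pmax,\Pave<\infty$. In the scale
$2^{(n\log n)R}$, the DTPC \eqref{eq:law} under the constraints \eqref{eq:power}
has DI capacity
\[
  \CDI=\tfrac12 .
\]
In particular, the bounds \eqref{eq:source} hold.
\end{theorem}

\begin{IEEEproof}
Section~\ref{sec:ach} shows $\CDI\ge1/2$, and Section~\ref{sec:conv} shows
$\CDI\le1/2$.
\end{IEEEproof}

Three comments may help in reading the proof.

\textbf{Scale}: For a fixed number $m$ of digits and a fixed $b\in(0,1)$, the
code has asymptotic rate at least $(1-b)m/(2m+2)$ and errors
$\mathcal{O}(n^{-b})$. For $m=1$, these are the rate $(1-b)/4$ and the error
decay stated in \cite{Source}. A reader who wants only \eqref{eq:source} may put
$m=k=1$ throughout. The codebook is then a scaled set of well-separated integer
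vectors of equal norm, and the decoder makes a single correlation.

\textbf{Budget for Molecule Release}: The number of codewords we construct does
not depend on $\Pmax$, $\Pave$, $\rho$, or $\lambda$. These parameters affect
only the scaling of the codewords, the decoder's centering and threshold, and
the constant in the error bound.

\textbf{Adopted Decoder}: Poisson noise has a signal-dependent variance, which
shifts the mean of a squared distance. The mean of a linear statistic is
unaffected, so our decoder needs no variance correction.

\subsection{Achievability}\label{sec:ach}

Fix an integer $m\ge1$ and $b\in(0,1)$, and let
\begin{equation}\label{eq:q}
  A=\min(\Pave,\Pmax),\qquad q=\bigl\lfloor n^{(1-b)/(2m+2)}\bigr\rfloor .
\end{equation}
Then $q^{2m+2}\le n^{1-b}$, and every vector in $[0,A]^n$ is admissible. We take
$n$ large enough that $q\ge2$.

\subsubsection*{Codebook construction}
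Let $\G$ be a maximal subset of $\{0,\dots,q-1\}^n$ whose pairwise
$\ell_1$-distances are at least $2n$. By maximality, each of the $q^n$ points is
at $\ell_1$-distance less than $2n$ from some point of $\G$. The number of
$\fz\in\mathbb{Z}^n$ with $\|\fz\|_1<2n$ is at most
$\sum_{\fz\in\mathbb{Z}^n}2^{2n-\|\fz\|_1}=4^n3^n$. Hence $|\G|\ge(q/12)^n$.

Read each string $(\fg_1,\dots,\fg_m)\in\G^m$ as the digits of a base-$q$
expansion, and define its \emph{tails} by
\begin{equation}\label{eq:tail}
  \fx^{(m+1)}=\mathbf{0},\qquad
  \fx^{(k)}=\frac{\fg_k+\fx^{(k+1)}}{q}\quad(k=m,\dots,1).
\end{equation}
Thus $\fx^{(k)}=0.\fg_k\fg_{k+1}\cdots\fg_m$ coordinatewise, and
$\fx^{(k)}\in[0,1)^n$.

Since $q^m\fx^{(k)}$ has integer entries, $q^{2m}\|\fx^{(k)}\|^2$ is a
nonnegative integer smaller than $nq^{2m}\le n^2$. So the list
$(\|\fx^{(1)}\|,\dots,\|\fx^{(m)}\|)$ takes at most $n^{2m}$ values. Keep the
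strings that give a most frequent value, number them by $i\in\idx{L}$, and
denote their tails by $\fx_i^{(k)}$. Then
\begin{equation}\label{eq:norm}
  \|\fx_i^{(k)}\|=\|\fx_j^{(k)}\|
  \qquad\text{for all } i,j\in\idx{L},\ k\in\idx{m},
\end{equation}
and $L\ge(q/12)^{mn}n^{-2m}$. By \eqref{eq:q}, this gives
\begin{equation}\label{eq:size}
  \log L\ge\frac{(1-b)m}{2m+2}\,n\log n-\mathcal{O}(n).
\end{equation}

\subsubsection*{Encoding}
Message $i$ is sent as $\fu_i=A\fx_i^{(1)}\in[0,A]^n$.

\subsubsection*{Decoding}
With the threshold $\delta_n=\rho An/(4q^{m+1})$, let
\[
  \D_j=\Bigl\{\fy\in\mathbb{N}_0^n:\
  \bigl|\ip{\fy-\fv_j}{\fx_j^{(k)}}\bigr|<\delta_n
  \ \text{ for all } k\in\idx{m}\Bigr\}.
\]

\subsubsection*{Error Analysis}
Suppose that $\fu_i$ is sent. For any fixed $\fw\in[0,1]^n$, the variable
$\langle\fY-\fv_i,\fw\rangle$ has mean zero and variance
$\sum_t w_t^2v_{i,t}\le n(\rho A+\lambda)$. Chebyshev's inequality and
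$q^{2m+2}\le n^{1-b}$ give
\begin{equation}\label{eq:cheb}
  \Pr\bigl(|\langle\fY-\fv_i,\fw\rangle|\ge\delta_n\bigr)
  \le\frac{n(\rho A+\lambda)}{\delta_n^2}
  \le\frac{16(\rho A+\lambda)}{\rho^2A^2n^b}=:\eta_n .
\end{equation}
Applying this to the $m$ tails of message $i$ yields $P_{e,1}(i)\le m\eta_n$.

For the type II error, we show that a wrong message moves one of the tested
correlations by at least twice the threshold.

\begin{lemma}\label{lem:sep}
For any two messages $i\ne j$ of this code, there is a $k\in\idx{m}$ with
$\ip{\fv_j-\fv_i}{\fx_j^{(k)}}\ge2\delta_n$.
\end{lemma}

\begin{IEEEproof}
Let $k$ be the first position at which the two strings differ, and put
$\fd=\fx_j^{(k)}-\fx_i^{(k)}$. The earlier digits agree, so \eqref{eq:tail}
gives $\fv_j-\fv_i=\rho Aq^{1-k}\fd$.

The $k$-th digit vectors are at $\ell_1$-distance at least $2n$. The tails
$\fx_i^{(k+1)}$ and $\fx_j^{(k+1)}$ lie in $[0,1)^n$, so they are at
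$\ell_1$-distance at most $n$. By \eqref{eq:tail} and the triangle inequality,
$q\|\fd\|_1\ge2n-n=n$. The Cauchy--Schwarz inequality then gives
$\|\fd\|^2\ge\|\fd\|_1^2/n\ge n/q^2$.

Finally, \eqref{eq:norm} implies
$\langle\fd,\fx_j^{(k)}\rangle=\frac12\|\fd\|^2$. Therefore
\[
  \ip{\fv_j-\fv_i}{\fx_j^{(k)}}
  =\frac{\rho A\|\fd\|^2}{2q^{k-1}}
  \ge\frac{\rho An}{2q^{k+1}}\ge2\delta_n ,
\]
because $k\le m$.
\end{IEEEproof}

Let $j\ne i$ and take $k$ from Lemma~\ref{lem:sep}. If $\fY\in\D_j$, then
\[
  \ip{\fY-\fv_i}{\fx_j^{(k)}}
  =\ip{\fY-\fv_j}{\fx_j^{(k)}}+\ip{\fv_j-\fv_i}{\fx_j^{(k)}}
  >-\delta_n+2\delta_n=\delta_n .
\]
Hence $P_{e,2}(i,j)\le\eta_n$ by \eqref{eq:cheb}.

We have built an $(L,n,m\eta_n,\eta_n)$ DI code with $\eta_n\to0$. By
\eqref{eq:size}, $\CDI\ge(1-b)m/(2m+2)$. Letting $b\to0$ gives
$\CDI\ge m/(2m+2)$ for every $m$. This bound equals $1/4$ for $m=1$ and tends to
$1/2$ as $m\to\infty$.

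\subsection{Converse Proof}\label{sec:conv}

Take any $(L,n,\lambda_1,\lambda_2)$ DI code with
$\gamma=1-\lambda_1-\lambda_2>0$, and put
$\fs_i=(\sqrt{v_{i,1}},\dots,\sqrt{v_{i,n}})$. Following \cite{Dim}, we first
show that these vectors are separated.

\begin{lemma}\label{lem:conv}
For any two messages $i\ne j$ of such a code, $\|\fs_i-\fs_j\|\ge\gamma$.
\end{lemma}

\begin{IEEEproof}
Write $P=W^n(\cdot|\fu_i)$ and $Q=W^n(\cdot|\fu_j)$. By \eqref{eq:law},
\[
  F:=\sum_{\fy}\sqrt{P(\fy)Q(\fy)}
  =\prod_{t=1}^n\Bigl(e^{-(s_{i,t}^2+s_{j,t}^2)/2}
   \sum_{y=0}^\infty\frac{(s_{i,t}s_{j,t})^y}{y!}\Bigr)
  =e^{-\|\fs_i-\fs_j\|^2/2}.
\]
Since $\sum_{\fy}(\sqrt P\pm\sqrt Q)^2=2\pm2F$, the error bounds and the
Cauchy--Schwarz inequality give
\[
  \gamma\le P(\D_i)-Q(\D_i)\le\frac12\sum_{\fy}|P-Q|
  =\frac12\sum_{\fy}\bigl|\sqrt P-\sqrt Q\bigr|\bigl(\sqrt P+\sqrt Q\bigr)
  \le\sqrt{1-F^2}.
\]
As $1-e^{-x}\le x$, the right-hand side is at most $\|\fs_i-\fs_j\|$.
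\end{IEEEproof}

By Lemma~\ref{lem:conv}, any two of the $\fs_i$ differ by at least
$\gamma/\sqrt n$ in some coordinate. The $L$ integer vectors
$\bigl(\lfloor\sqrt n\,s_{i,t}/\gamma\rfloor\bigr)_{t\in\idx{n}}$ are therefore
distinct. Since $0\le s_{i,t}\le\sqrt{\rho\Pmax+\lambda}$, counting them gives
\begin{equation}\label{eq:upper}
  L\le\Bigl(1+\gamma^{-1}\sqrt{n(\rho\Pmax+\lambda)}\Bigr)^n .
\end{equation}
For $\lambda_1=\lambda_2=1/4$, say, this yields
$\log L\le\frac12n\log n+\mathcal{O}(n)$. Thus $\CDI\le1/2$, and
Theorem~\ref{th:main} follows.

\section{Summary and Future Directions}\label{sec:summary}

We have reproved that the DTPC with finite, positive peak and average power
constraints has DI capacity $1/2$ in the scale $2^{(n\log n)R}$, which contains
the main theorem of \cite{Source}. Both directions come down to counting integer
vectors. We close with three directions for further work.
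\begin{itemize}
\item The channel enters the achievability proof only through \eqref{eq:cheb}.
The lower bound $1/2$ therefore holds for every memoryless channel with real
output whose mean is $\rho u+\lambda$, with $\rho>0$, and whose variance is
bounded, for inputs $u\in[0,A]$. It would be natural to try the same codebook on
channels with intersymbol interference.
\item The decoder computes only $m$ inner products, but the greedy and
pigeonhole steps do not give an efficient encoder. An efficient version of these
steps would be useful for MC devices.
\item The upper bound \eqref{eq:upper} has a remainder $\mathcal{O}(n)$ in
$\log L$. Our construction matches its leading term only, and we do not know
whether $\frac12n\log n-\mathcal{O}(n)$ is attainable for arbitrarily small
fixed errors.
\end{itemize}

\end{document}
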